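# Solution Sets and Robustness in Fenchel Duality for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

We study the Fenchel dual, due to Bianchi and Pini, of an equilibrium problem given by a real-valued saddle function vanishing on the diagonal and by a compact convex subset of a Euclidean space. We determine all the sets that occur as sets of primal-dual pairs, which answers their question on the product structure of these sets. We then consider super coercive families depending continuously on a parameter in a compact metric space. The dual of the robust problem and the optimistic dual have the same solutions, for all constraint sets and all common perturbations in the same class of saddle functions, if and only if at every point the union of the diagonal subdifferentials contains the boundary of its convex hull. We characterize in the same sense the equality of the two dual bifunctions and, under strong monotonicity, we bound the discrepancy between the two problems with a sharp constant.

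Keywords: Equilibrium problems, Fenchel duality, saddle functions, primal-dual solutions, robust and optimistic solutions.

2020 Mathematics Subject Classification: 49J40, 47H05, 49N15, 90C17.

## 1. Introduction

Let $X$ be a Euclidean space and let $K\subseteq X$ be nonempty, compact and convex. The equilibrium problem for a bifunction $F:X\times X\to\mathbb R$ reads

$$\text{(EP)}\qquad \text{find } \bar x\in K \text{ with } F(\bar x,y)\ge 0\quad\text{for every } y\in K.$$

Since the work of Blum and Oettli [8] it has served as a common model for optimization, variational inequalities and games. We denote by $\mathcal F$ the class of real-valued *saddle functions* on $X\times X$ (concave in the first variable, convex in the second) that vanish on the diagonal.

Dual problems based on conjugation were proposed by Martínez-Legaz and Sosa [15] and by Bigi, Castellani and Kassay [7]. Bianchi and Pini [6] found one which is again an equilibrium problem. With

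$$\varphi_F(y,x^*)=\sup_{x\in X}\big(\langle x^*,x\rangle+F(x,y)\big),\qquad i_K(x^*)=\min_{x\in K}\langle x^*,x\rangle,$$

$$\Phi_F(x^*,y^*)=(\varphi_F(\cdot,x^*))^*(y^*)+i_K(x^*)-i_K(y^*),$$

their dual problem is

$$\text{(DEP)}\qquad \text{find } \bar x^*\in X^* \text{ with } \Phi_F(\bar x^*,y^*)\ge0\quad\text{for every } y^*\in X^*.$$

The construction, together with conditions for solvability, was later carried over to reflexive Banach spaces in [4].

Two theorems of [6] describe the solutions of the dual problem. The first (Theorem 4.1 there) compares the solution sets $S_{\rm EP}$ and $S_{\rm DEP}$ with

$$S=\{(x,x^*)\in K\times X^*:\ \varphi_F(x,x^*)=i_K(x^*)\}.$$

It gives $\emptyset\ne S\subseteq S_{\rm EP}\times S_{\rm DEP}$ when $F\in\mathcal F$ and $F(\cdot,y)$ is bounded above for some $y\in K$. The authors ask whether equality holds. Under super coercivity they prove it for optimization problems, and when one of the two solution sets is a singleton.

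The second (Theorem 5.1 there) is a version of the principle "primal worst equals dual best" of Beck and Ben-Tal [2]. It states that $\Phi_{\min_aF_a}=\sup_a\Phi_{F_a}$ for a super coercive family $(F_a)_{a\in A}$ in $\mathcal F$, provided that $A$ is compact and convex and $(y,a)\mapsto F_a(x,y)$ is convex and continuous. This hypothesis is restrictive: we show that it forces all the problems of the family to have the same solutions.

Our aim is to replace both theorems by exact statements.

In the first part we prove that a subset of $K\times X^*$ is the set $S$ of some $F\in\mathcal F$ if and only if it is nonempty, compact and convex, and each functional in its second projection is minimized over $K$ at each point of its first projection (Theorem 3.3). The bifunction can always be taken super coercive. Thus the question of [6] has a negative answer, and the two uniqueness cases are the only ones in which equality can be inferred from the solution sets. For a given $K$, equality holds for all $F\in\mathcal F$ exactly when the boundary of $K$ contains no segment.

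The closest earlier work concerns sums of monotone operators, where $S$ corresponds to the extended solution set of Eckstein and Svaiter [10], known to be closed and convex. Bauschke, Boţ, Hare and Moursi showed that it is a product for paramonotone operators, but not in general ([1], Corollary 5.5 and Example 2.6). What we add is the description of all the sets that occur for (EP).

In the second part $A$ is any compact metric space, and the family is super coercive and continuous in $a$, with no convexity in $a$. Let $U(x)$ be the union of the sets $\partial F_a(x,\cdot)(x)$, $a\in A$. A *perturbation* of the family is a family $(F_a+G)_{a\in A}$ with $G\in\mathcal F$. We prove the following.

- The dual of the robust problem and the optimistic dual have the same solutions, for all perturbations and all $K$, if and only if every $U(x)$ contains the boundary of its convex hull (Theorem 4.4). On the real line this is always true.
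- The two dual bifunctions agree for all perturbations if and only if the active subgradients form a convex set at each point off the diagonal (Theorem 4.5). This contains Theorem 5.1 of [6].
- If the diagonal subdifferentials are $\alpha$-strongly monotone, each solution of the dual of the robust problem solves the optimistic dual up to the error $\bar\rho/(2\alpha)$, where $\bar\rho$ measures the failure of the boundary condition. For no family can $\bar\rho$ be replaced by a smaller constant valid for all such perturbations and all $K$ (Theorem 5.2).

The proof in [6] rests on a minimax equality. The stability of such equalities has been characterized by subdifferential formulas by Mosconi [16] and by Dinh, Goberna, López and Volle [9]. The condition in Theorem 4.5 is of their type, but with the diagonal left out. As a result, our theorems also apply when that minimax equality is false (Example 4.7).

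Section 2 collects the tools. Section 3 describes the solution sets of (EP) and (DEP). Section 4 compares the robust and optimistic dual problems, and Section 5 contains the error bound.

## 2. Preliminaries

We assume $X\neq\{0\}$ and identify $X^*$ with $X$ when convenient. The closed unit ball is $\mathbb B$. For a set $C$ we write $\operatorname{co}C$, $\operatorname{bd}C$, $\sigma_C$ and $\delta_C$ for its convex hull, its boundary in the whole space, its support function and its indicator function. Constraint sets $K$ are always nonempty, compact and convex, and

$$K(x^*)=\{x\in K:\ \langle x^*,x\rangle=i_K(x^*)\}.$$

We call $F\in\mathcal F$ *super coercive* if $-F(x,y)/\|x\|\to+\infty$ as $\|x\|\to\infty$, for every $y\in X$. In that case $F+G$ is super coercive for every $G\in\mathcal F$, because $-G(\cdot,y)$ has an affine minorant.

We shall use four classical facts.

**(a)** A real-valued saddle function on $X\times X$ is continuous. A sequence of such functions with a finite pointwise limit converges uniformly on compact sets ([17], Theorems 35.1 and 35.4).

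**(b)** (EP) is solvable for every $F\in\mathcal F$ and every $K$, by Ky Fan's inequality [11].

**(c)** Let $I$ be a compact metric space and let $u_i:X\to\mathbb R$, $i\in I$, be convex functions with $i\mapsto u_i(x)$ continuous for each $x$. Then $u=\max_iu_i$ satisfies $\partial u(x)=\operatorname{co}\bigcup\{\partial u_i(x):u_i(x)=u(x)\}$ ([12], Theorem VI.4.4.2).

**(d)** If $u$ is proper, convex and lower semicontinuous, then $\inf_{X^*}(u^*-i_K)=-\min_Ku$. This is Fenchel's theorem ([17], Theorem 31.1) for $u^*$ and the finite concave function $i_K$.

For any real-valued bifunction $F$ vanishing on the diagonal, set

$$h_F(y,x^*)=\varphi_F(y,x^*)-\langle x^*,y\rangle=\sup_{x\in X}\big(\langle x^*,x-y\rangle+F(x,y)\big)\ge0 .$$

Then

$$\Phi_F(x^*,x^*+d)=(h_F(\cdot,x^*))^*(d)+i_K(x^*)-i_K(x^*+d).\tag{1}$$

The *diagonal subdifferential* of $F\in\mathcal F$ is $T_F(x)=\partial F(x,\cdot)(x)$. Its values are nonempty, compact and convex, and $T_{F+G}=T_F+T_G$. The next lemma is well known (see [3], [8], [13]).

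**Lemma 2.1.** *Let $F\in\mathcal F$.*

(i) *If $C$ is convex and $x\in C$, then $F(x,\cdot)\ge0$ on $C$ if and only if $F(\cdot,x)\le0$ on $C$.*

(ii) *$T_F(x)=\partial(-F(\cdot,x))(x)=\{x^*:h_F(x,x^*)=0\}$ for every $x$, and $T_F$ is monotone.*

**Proof.** (i) Let $F(\cdot,x)\le0$ on $C$, let $y\in C$ and put $y_t=x+t(y-x)$, $0<t<1$. Then

$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)F(y_t,x)\le tF(y_t,y).$$

Dividing by $t$ and letting $t\downarrow0$ gives $F(x,y)\ge0$. For the converse, apply this to $(x,y)\mapsto-F(y,x)$.

(ii) The first equality is (i) for $C=X$ and the bifunction $F(x,y)-\langle x^*,y-x\rangle$. The second follows from the definition of $h_F$. If $x^*\in T_F(x)$ and $y^*\in T_F(y)$, we obtain $\langle x^*,y-x\rangle\le F(x,y)\le\langle y^*,y-x\rangle$. □

## 3. Solution sets of (EP) and (DEP)

Let $\pi_1,\pi_2$ be the projections of $X\times X^*$ onto its factors. We first record how $S$ determines the two solution sets. This preliminary step is a variant of the arguments in Section 4 of [6].

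**Proposition 3.1.** *For every $F\in\mathcal F$,*

$$S=\{(x,x^*):\ x^*\in T_F(x),\ x\in K(x^*)\},\qquad S_{\rm EP}=\pi_1S,\qquad S_{\rm DEP}=\pi_2S .$$

**Proof.** For $x\in K$ we have

$$\varphi_F(x,x^*)-i_K(x^*)=h_F(x,x^*)+\big(\langle x^*,x\rangle-i_K(x^*)\big),$$

and both terms on the right are nonnegative. Lemma 2.1 gives the first formula. The second is the optimality condition for $x$ to minimize the finite convex function $F(x,\cdot)$ over $K$.

If $\varphi_F(\cdot,x^*)\equiv+\infty$, then $x^*$ belongs neither to $S_{\rm DEP}$ nor to $\pi_2S$. Otherwise **(d)** yields

$$\inf_{y^*}\Phi_F(x^*,y^*)=i_K(x^*)-\min_{x\in K}\varphi_F(x,x^*),$$

which is nonnegative exactly when $x^*\in\pi_2S$. □

**Definition 3.2.** A set $\Sigma\subseteq K\times X^*$ is *$K$-admissible* if it is nonempty, compact and convex, and $\pi_1\Sigma\subseteq K(x^*)$ for every $x^*\in\pi_2\Sigma$.

**Theorem 3.3.** *For $\Sigma\subseteq K\times X^*$ the following are equivalent:*

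(i) *$\Sigma$ is the set $S$ of some $F\in\mathcal F$;*

(ii) *$\Sigma$ is $K$-admissible;*

(iii) *$\Sigma$ is the set $S$ of some super coercive $F\in\mathcal F$ with $F(x,y)=-F(y,x)$ for all $x,y$.*

**Proof.** Clearly (iii) implies (i).

(i) ⇒ (ii). The set $S$ is nonempty by **(b)** and Proposition 3.1. It is closed and convex, being a sublevel set in $K\times X^*$ of the lower semicontinuous convex function $\varphi_F-i_K$. It is bounded by **(a)**, since $x^*\in T_F(x)$ implies $\|x^*\|\le\max_{d\in\mathbb B}F(x,x+d)$. If $(x,x^*),(y,y^*)\in S$, then Proposition 3.1 and monotonicity give

$$0\le\langle x^*,y-x\rangle\le\langle y^*,y-x\rangle\le0 .$$

Hence $y\in K(x^*)$.

(ii) ⇒ (iii). Put $P=\pi_1\Sigma$ and define

$$H(x,y)=\max_{(p,q)\in\Sigma}\Big(\langle q,y-p\rangle-\tfrac12\|x-p\|^2\Big),\qquad F(x,y)=H(x,y)-H(y,x).$$

The function $H(x,\cdot)$ is convex. Fix $(p_0,q_0)\in\Sigma$. Admissibility gives $\langle q,p\rangle=\langle q,p_0\rangle$ on $\Sigma$, so the expression being maximized is jointly concave in $(x,p,q)\in X\times\Sigma$. Therefore $H(\cdot,y)$ is concave, and $F\in\mathcal F$. Super coercivity follows from

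$$-F(x,y)\ge\langle q_0,x-p_0\rangle-\tfrac12\|y-p_0\|^2+\tfrac12\operatorname{dist}(x,P)^2-\max_{(p,q)\in\Sigma}\langle q,y-p\rangle .$$

Let $x\in P$. Since $\langle q,x-p\rangle=0$ on $\Sigma$, we have

$$F(x,y)=H(x,y)+\tfrac12\operatorname{dist}(y,P)^2\qquad(x\in P,\ y\in X).\tag{2}$$

The last term is convex and has zero gradient at $y=x$. The maximum defining $H(x,x)$ is attained exactly at the points of $\Sigma$ with $p=x$. By **(c)** and the convexity of $\Sigma$,

$$T_F(x)=\{q:(x,q)\in\Sigma\}\qquad(x\in P).\tag{3}$$

Proposition 3.1 now shows that $\Sigma\subseteq S$.

Conversely, let $(x,x^*)\in S$. Then $x\in S_{\rm EP}$, so Lemma 2.1(i) and (2) give

$$0\ge F(p_0,x)\ge\langle q_0,x-p_0\rangle+\tfrac12\operatorname{dist}(x,P)^2\ge\tfrac12\operatorname{dist}(x,P)^2 .$$

Thus $x\in P$, and $(x,x^*)\in\Sigma$ by (3). □

We can now answer the question raised in [6].

**Corollary 3.4.** (i) *Two nonempty compact convex sets $P\subseteq K$ and $Q\subseteq X^*$ are the sets $S_{\rm EP}$ and $S_{\rm DEP}$ of some $F\in\mathcal F$ if and only if $P\subseteq K(q)$ for all $q\in Q$. In this case, $S=P\times Q$ holds for every such $F$ if and only if $P$ or $Q$ is a singleton.*

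(ii) *The equality $S=S_{\rm EP}\times S_{\rm DEP}$ holds for every $F\in\mathcal F$ if and only if $\operatorname{bd}K$ contains no nondegenerate segment.*

*Both statements remain true if only super coercive $F$ are considered.*

**Proof.** (i) The first assertion follows from Proposition 3.1 and Theorem 3.3, taking $\Sigma=P\times Q$ for sufficiency. If $P$ or $Q$ is a singleton, then $P\times Q$ is the only set with projections $P$ and $Q$. Otherwise choose affine functions $\ell_1,\ell_2$ with $\ell_1(P)=\ell_2(Q)=[0,1]$. The set

$$\{(p,q)\in P\times Q:\ \ell_1(p)=\ell_2(q)\}$$

is $K$-admissible, has projections $P$ and $Q$, and differs from $P\times Q$.

(ii) If $\operatorname{bd}K$ contains a segment, a supporting hyperplane at its midpoint gives $q\neq0$ such that $K(q)$ is not a singleton. Apply (i) with $P=K(q)$ and $Q=[0,q]$. If there is no such segment, then $K(q)$ is a singleton for every $q\ne0$. So for each $F$ either $S_{\rm DEP}=\{0\}$ or $S_{\rm EP}$ is a singleton, and (i) applies. □

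**Example 3.5.** Let $K=[-1,1]\times[0,1]$. The set

$$\Sigma=\{((s,0),(0,t)):\ s^2+(t-2)^2\le1\}$$

is $K$-admissible. Hence there is a super coercive $F\in\mathcal F$ for which $S$ is a disc and $S_{\rm EP}\times S_{\rm DEP}$ is a circumscribed square.

## 4. Robust and optimistic dual problems

From now on $(F_a)_{a\in A}$ is a family with the following property:

**(H)** $A$ is a nonempty compact metric space, $F_a\in\mathcal F$ for all $a$, and $a\mapsto F_a(x,y)$ is continuous for all $x,y\in X$.

By **(a)**, $F_a(x,y)$ is jointly continuous in $(x,y,a)$. The family is called super coercive if each $F_a$ is. Both properties pass to perturbations. We write $T_a=T_{F_a}$.

As in [6], the *robust problem* is the equilibrium problem for $f=\min_aF_a$. Its dual and the *optimistic dual* are the equilibrium problems on $X^*$ for

$$\Phi_{\rm rob}=\Phi_f\qquad\text{and}\qquad\Phi_{\rm opt}=\sup_{a\in A}\Phi_{F_a},$$

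respectively. Their solution sets are denoted by $S_{\rm rob}$ and $S_{\rm opt}$.

Under **(H)** the function $f(x,\cdot)$ need not be convex, and the robust problem itself may have no solution. However, $\Phi_{F_a}\le\Phi_{\rm opt}\le\Phi_{\rm rob}$, so Section 3 gives

$$\emptyset\ne S_{\rm opt}\subseteq S_{\rm rob}.$$

Following the notion of $\varepsilon$-equilibrium in [5], for $\varepsilon\ge0$ we also set

$$S^\varepsilon_{\rm opt}=\{x^*:\ \Phi_{\rm opt}(x^*,y^*)\ge-\varepsilon\|y^*-x^*\|\ \text{ for all }y^*\}.$$

Our conditions involve the sets of active subgradients

$$V(x,y)=\bigcup\{\partial(-F_a(\cdot,y))(x):\ F_a(x,y)=f(x,y)\},\qquad U(x)=V(x,x)=\bigcup_{a\in A}T_a(x).$$

By joint continuity and the compactness of $A$, the map $V$ has closed graph and is bounded on bounded sets. By **(c)**,

$$\partial(-f(\cdot,y))(x)=\operatorname{co}V(x,y).\tag{4}$$

**Definition 4.1.** A nonempty compact set $C\subseteq X^*$ is *boundary convex* if $\operatorname{bd}(\operatorname{co}C)\subseteq C$.

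This property is familiar from Toeplitz's study of the numerical range [19]. It holds if and only if every closed half-line with origin in $\operatorname{co}C$ meets $C$. Indeed, every such half-line meets $\operatorname{bd}(\operatorname{co}C)$, while the half-line along an outer normal at a boundary point meets $\operatorname{co}C$ only at that point. Compact convex sets, spheres and all nonempty compact subsets of $X^*=\mathbb R$ are boundary convex.

We consider two conditions:

**(U)** $U(x)$ is boundary convex for every $x\in X$;

**(V)** $V(x,y)$ is convex whenever $x\ne y$.

A perturbation adds the compact convex set $\partial(-G(\cdot,y))(x)$ to $V(x,y)$. Hence it preserves **(V)**, and by the half-line criterion it preserves **(U)**.

The first step is a geometric description of the two solution sets, in terms of

$$Z(x^*)=\{x:\ x^*\in U(x)\},\qquad W(x^*)=\{x:\ x^*\in\operatorname{co}U(x)\}.$$

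**Proposition 4.2.** *Let the family satisfy* **(H)** *and be super coercive. Then every $T_a$ is surjective, the sets $Z(x^*)\subseteq W(x^*)$ are nonempty and compact, and for every $\varepsilon\ge0$*

$$x^*\in S_{\rm rob}\iff K(x^*)\cap\operatorname{co}W(x^*)\ne\emptyset,$$

$$x^*\in S^\varepsilon_{\rm opt}\iff\operatorname{dist}\big(K(x^*),\operatorname{co}Z(x^*)\big)\le\varepsilon,$$

*where* dist *is the least distance between points of the two sets.*

**Proof.** Fix $x^*$ and put $\mu=\|x^*\|+1$. For each $a$ there is $R_a>0$ such that $-F_a(x,0)>\mu\|x\|$ on the sphere $\|x\|=R_a$. This inequality persists for parameters near $a$, and it extends to $\|x\|\ge R_a$ by convexity, since the functions vanish at $x=0$. As $A$ is compact, there is $R>0$ with $K\subseteq R\mathbb B$ and

$$-F_a(x,0)\ge\mu\|x\|\qquad(\|x\|\ge R,\ a\in A).\tag{5}$$

By **(b)**, for each $a$ there is $x\in R\mathbb B$ with $F_a(x,y)\ge\langle x^*,y-x\rangle$ for all $y\in R\mathbb B$. Taking $y=0$ and using (5) we get $\|x\|<R$. By convexity the inequality then holds for all $y$, that is, $x^*\in T_a(x)$. So $T_a$ is surjective.

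Set

$$h_{\rm rob}=h_f(\cdot,x^*),\qquad h_{\rm opt}=\min_{a\in A}h_{F_a}(\cdot,x^*).$$

Since $(y,a)\mapsto h_{F_a}(y,x^*)$ is lower semicontinuous, the minimum is attained and $h_{\rm opt}$ is lower semicontinuous, as is $h_{\rm rob}$. Moreover $0\le h_{\rm rob}\le h_{\rm opt}$. By (4) and Lemma 2.1, the zero sets of $h_{\rm rob}$ and $h_{\rm opt}$ are $W(x^*)$ and $Z(x^*)$, respectively.

Let $\|y\|>R$, $t=R/\|y\|$ and $x=ty$. From $0\le tF_a(x,y)+(1-t)F_a(x,0)$ and (5) we obtain $F_a(x,y)\ge\mu(\|y\|-R)$ for all $a$. Since $\|x-y\|=\|y\|-R$, it follows that

$$h_{\rm opt}(y)\ge h_{\rm rob}(y)\ge\|y\|-R .$$

In particular, both zero sets are compact.

Now let $h\ge0$ be any lower semicontinuous function with $h\ge\|\cdot\|-R$ and with nonempty zero set $N$. We claim that, for every $d$,

$$\frac{h^*(td)}t=\sup_{y}\Big(\langle d,y\rangle-\frac{h(y)}t\Big)\ \downarrow\ \sigma_N(d)\qquad\text{as }t\downarrow0.\tag{6}$$

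The supremum is nondecreasing in $t$ and is at least $\sigma_N(d)$. If $t\|d\|\le\frac12$, it is attained at some $y_t$, and

$$\|y_t\|-R\le h(y_t)\le t\big(\langle d,y_t\rangle-\sigma_N(d)\big)\le\tfrac12(\|y_t\|+R).$$

Hence $\|y_t\|\le3R$ and $h(y_t)\to0$. All cluster points of $y_t$ therefore lie in $N$, which proves (6).

We apply (6) to $h_{\rm opt}$ and to $k=\langle x^*,\cdot\rangle-i_K(x^*)+\delta_K$. The latter has zero set $K(x^*)$, and $k^*(-d)=i_K(x^*)-i_K(x^*+d)$. By (1),

$$\Phi_{\rm opt}(x^*,x^*+d)=h_{\rm opt}^*(d)+k^*(-d),\qquad \Phi_{\rm rob}(x^*,x^*+d)=h_{\rm rob}^*(d)+k^*(-d).\tag{7}$$

Consequently

$$\inf_{t>0}\frac{\Phi_{\rm opt}(x^*,x^*+td)}t=\sigma_{Z(x^*)}(d)+\sigma_{K(x^*)}(-d).$$

Thus $x^*\in S_{\rm opt}^\varepsilon$ if and only if the compact convex set $\operatorname{co}Z(x^*)-K(x^*)+\varepsilon\mathbb B$ has a nonnegative support function, that is, contains $0$. The same argument with $h_{\rm rob}$ and $\varepsilon=0$ describes $S_{\rm rob}$. □

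**Lemma 4.3.** *Assume* **(H)**.

(i) *Condition* **(V)** *implies* **(U)**.

(ii) *If the family is super coercive and* **(U)** *holds, then $\operatorname{co}W(x^*)=\operatorname{co}Z(x^*)$ for all $x^*$.*

**Proof.** (i) Fix $y$ and put $m=-f(\cdot,y)$, so that $\partial m(y)=\operatorname{co}U(y)$. Let $p\in\operatorname{bd}\partial m(y)$ and take $p_j\to p$ with $p_j\notin\partial m(y)$. Let $x_j$ minimize $m-\langle p_j,\cdot\rangle+\frac12\|\cdot-y\|^2$. Then

$$q_j:=p_j-(x_j-y)\in\partial m(x_j),$$

and in particular $x_j\ne y$. The monotonicity of $\partial m$ gives $\|x_j-y\|\le\|p_j-p\|$, so $x_j\to y$ and $q_j\to p$. By (4) and **(V)**, $q_j\in V(x_j,y)$. Since $V$ has closed graph, $p\in U(y)$.

(ii) Let $y\in W(x^*)$ and $\|d\|=1$. By the half-line criterion, $x^*-td\in T_a(y)$ for some $t\ge0$ and $a\in A$. If $t=0$, then $y\in Z(x^*)$. If $t>0$, use surjectivity to choose $x$ with $x^*\in T_a(x)$. Then $x\in Z(x^*)$, and $t\langle d,x-y\rangle\ge0$ by monotonicity. In both cases $\langle d,y\rangle\le\sigma_{Z(x^*)}(d)$. Since $d$ is arbitrary and $Z(x^*)$ is compact, $y\in\operatorname{co}Z(x^*)$. □

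The necessity of our conditions can be tested on the perturbations

$$G_{\lambda,z}(x,y)=\lambda\big(\|y-z\|-\|x-z\|\big),\qquad\lambda>0,\ z\in X .$$

In an optimization problem they amount to adding the penalty $\lambda\|\cdot-z\|$ to the objective.

**Theorem 4.4.** *Let the family satisfy* **(H)** *and be super coercive, and let $K_0$ be a nonempty compact convex set. The following are equivalent:*

(i) *condition* **(U)** *holds;*

(ii) *$S_{\rm rob}=S_{\rm opt}$ for $(F_a+G)_{a\in A}$, for every $G\in\mathcal F$ and every $K$;*

(iii) *$S_{\rm rob}=S_{\rm opt}$ for $(F_a+G_{\lambda,z})_{a\in A}$, for all $\lambda>0$, $z\in X$ and every translate $K$ of $K_0$.*

**Proof.** Since perturbations preserve **(U)**, the implication (i) ⇒ (ii) follows from Proposition 4.2 and Lemma 4.3(ii). The implication (ii) ⇒ (iii) is trivial.

Suppose that (i) fails, and take $z$ and $p\in\operatorname{bd}(\operatorname{co}U(z))\setminus U(z)$. Choose a unit vector $d$ with $\langle d,p-c\rangle\ge0$ for all $c\in U(z)$. Let $\lambda>\operatorname{diam}U(z)$ and $x^*=p+\lambda d$. Denote by $Z'$ and $W'$ the sets $Z(x^*)$ and $W(x^*)$ of the family $(F_a+G_{\lambda,z})$, whose diagonal subdifferentials are $T_a+\lambda\,\partial\|\cdot-z\|$.

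Since $x^*\in\operatorname{co}U(z)+\lambda\mathbb B$, we have $z\in W'$. On the other hand $z\notin Z'$, because for all $c\in U(z)$

$$\|x^*-c\|^2=\|p-c\|^2+2\lambda\langle d,p-c\rangle+\lambda^2>\lambda^2 .$$

Let $x\in Z'$ and $u=(x-z)/\|x-z\|$. Then $x^*-\lambda u\in T_a(x)$ for some $a$. For $c\in T_a(z)$, monotonicity gives $\langle x^*-\lambda u-c,u\rangle\ge0$, whence

$$\lambda\langle d,u\rangle\ge\lambda-\|p-c\|>0 .$$

So $\operatorname{co}Z'$ lies in the open half-space $\{x:\langle d,x-z\rangle>0\}$.

Let $e$ maximize $\langle d,\cdot\rangle$ over $K_0(x^*)$ and put $K=K_0+z-e$. Then $K(x^*)$ contains $z$ and does not meet that half-space. By Proposition 4.2, $x^*\in S_{\rm rob}\setminus S_{\rm opt}$, so (iii) fails. □

We turn to the equality of the bifunctions, which does not depend on $K$.

**Theorem 4.5.** *Let the family satisfy* **(H)** *and be super coercive. The following are equivalent:*

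(i) *condition* **(V)** *holds;*

(ii) *$\Phi_{\rm rob}=\Phi_{\rm opt}$ for $(F_a+G)_{a\in A}$, for every $G\in\mathcal F$;*

(iii) *$\Phi_{\rm rob}=\Phi_{\rm opt}$ for $(F_a+G_{\lambda,z})_{a\in A}$, for all $\lambda>0$ and $z\in X$.*

**Proof.** (i) ⇒ (ii). Since perturbations preserve **(V)**, we may take $G=0$. Fix $x^*$. By (7) and the inequality $h_{\rm rob}\le h_{\rm opt}$, it is enough to prove $h_{\rm opt}^{**}\le h_{\rm rob}$.

Given $y$, super coercivity shows that the supremum defining $h_{\rm rob}(y)$ is attained at some $x$. By (4), $x^*\in\operatorname{co}V(x,y)$.

If $x\ne y$, then **(V)** provides $a$ with $F_a(x,y)=f(x,y)$ and $x^*\in\partial(-F_a(\cdot,y))(x)$. The supremum defining $h_{F_a}(y,x^*)$ is then also attained at $x$. Hence

$$h_{\rm opt}^{**}(y)\le h_{F_a}(y,x^*)=h_{\rm rob}(y).$$

If $x=y$, then $y\in W(x^*)\subseteq\operatorname{co}Z(x^*)$ by Lemma 4.3. As $h_{\rm opt}$ vanishes on $Z(x^*)$, we get $h_{\rm opt}^{**}(y)\le0=h_{\rm rob}(y)$.

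(ii) ⇒ (iii) is trivial.

(iii) ⇒ (i). Suppose that $\bar x\ne z$ and $p\in\operatorname{co}V(\bar x,z)\setminus V(\bar x,z)$. By joint continuity there is $\lambda>0$ which bounds the norms of the subgradients of $F_a(x,\cdot)$ at $z$, for all $a\in A$ and $x\in\bar x+\mathbb B$. With $\psi=\lambda\|\cdot-z\|$ we then have

$$F_a(x,y)+\psi(y)\ge F_a(x,z)\qquad(a\in A,\ x\in\bar x+\mathbb B,\ y\in X).\tag{8}$$

Put $G=G_{\lambda,z}$, $x^*=p+\nabla\psi(\bar x)$ and $\ell=\langle x^*,\cdot\rangle-\psi$. The function $\ell$ is concave and $\nabla\ell(\bar x)=p$. By (4), $\ell+f(\cdot,z)$ attains its maximum at $\bar x$, so

$$v:=\ell(\bar x)+f(\bar x,z)=\varphi_{f+G}(z,x^*).$$

Consider the continuous function

$$m(a)=\max_{x\in\bar x+\mathbb B}\big(\ell(x)+F_a(x,z)\big).$$

If $F_a(\bar x,z)>f(\bar x,z)$, then clearly $m(a)>v$. If $F_a(\bar x,z)=f(\bar x,z)$, then $p\notin\partial(-F_a(\cdot,z))(\bar x)$. In this case $\bar x$ is not a local maximizer of the concave function $\ell+F_a(\cdot,z)$, and again $m(a)>v$. Using (8) and the compactness of $A$,

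$$\inf_{a\in A}\inf_{y\in X}\varphi_{F_a+G}(y,x^*)\ge\min_{a\in A}m(a)>v\ge\inf_{y\in X}\varphi_{f+G}(y,x^*).$$

This says that $\Phi_{\rm opt}(x^*,0)<\Phi_{\rm rob}(x^*,0)$ for the perturbed family. □

The next result relates our conditions to convexity in the parameter.

**Proposition 4.6.** *Assume* **(H)**, *with $A$ a compact convex subset of a Euclidean space.*

(i) *If $a\mapsto F_a(x,y)$ is quasiconvex for all $x,y$, then every $V(x,y)$ is convex.*

(ii) *If $a\mapsto F_a(x,y)$ is concave for all $x,y$, then every $U(x)$ is convex.*

(iii) *If $(y,a)\mapsto F_a(x,y)$ is convex for all $x$, then $T_a$ does not depend on $a$. Hence neither do the sets $S$, $S_{\rm EP}$ and $S_{\rm DEP}$ of $F_a$.*

**Proof.** (i) Let $p\in\operatorname{co}V(x,y)$. The function $-F_a(\xi,y)-\langle p,\xi\rangle$ is continuous, convex in $\xi$ and quasiconcave in $a$ on the compact convex set $A$. By Sion's theorem ([18], Corollary 3.3) and (4),

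$$\max_{a\in A}\inf_{\xi\in X}\big(-F_a(\xi,y)-\langle p,\xi\rangle\big)=-f(x,y)-\langle p,x\rangle .$$

For a maximizing $a$, the choice $\xi=x$ gives $F_a(x,y)=f(x,y)$. It follows that $p\in\partial(-F_a(\cdot,y))(x)\subseteq V(x,y)$.

(ii) Combining the subgradient inequalities gives $tT_a(x)+(1-t)T_b(x)\subseteq T_{ta+(1-t)b}(x)$ for $t\in[0,1]$.

(iii) Let $a$ be in the relative interior of $A$ and let $b\in A$. Write $a=tb+(1-t)b'$ with $b'\in A$ and $0<t<1$. Since $F_{b'}(x,x)=0$,

$$F_a(x,x+t(y-x))\le tF_b(x,y).$$

Therefore $T_a(x)\subseteq T_b(x)$ for all $x$. Conversely, let $x^*\in T_b(x)$ and $y\in X$. For $0<s<1$ put $y_s=x+s(y-x)$ and take $y_s^*\in T_a(y_s)\subseteq T_b(y_s)$. By the monotonicity of $T_b$,

$$F_a(y_s,y)\ge(1-s)\langle y_s^*,y-x\rangle\ge(1-s)\langle x^*,y-x\rangle .$$

Letting $s\downarrow0$ gives $x^*\in T_a(x)$. The last assertion follows from Proposition 3.1. □

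Part (i) is the minimax argument of [6], and it shows that Theorem 4.5 contains Theorem 5.1 of that paper. That argument needs only convexity in $a$. Under the joint convexity assumed there, part (iii) shows that the parameter has no influence on the solutions.

**Example 4.7.** Let $A$ be the unit sphere of $X^*$ and

$$F_a(x,y)=\tfrac12\|y\|^2-\tfrac12\|x\|^2+\langle a,y-x\rangle .$$

For $x\ne y$ only one parameter is active and $V(x,y)$ is a singleton. So $\Phi_{\rm rob}=\Phi_{\rm opt}$ for all perturbations. Nevertheless, the minimax equality $\varphi_f=\inf_a\varphi_{F_a}$ used in [6] fails, since $\varphi_f(0,0)=0$ and $\varphi_{F_a}(0,0)=\frac12$ for all $a$.

**Example 4.8.** If $X=\mathbb R$, then **(U)** always holds. Thus $S_{\rm rob}=S_{\rm opt}$ for every super coercive family satisfying **(H)**, including every finite one. For $F_a(x,y)=a(y^2-x^2)$, $a\in\{1,2\}$, we have $V(1,-1)=\{2,4\}$. A suitable perturbation of this family therefore has different dual bifunctions but the same dual solutions for every $K$.

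In contrast, if $\dim X\ge2$, a finite set is boundary convex only when it is a singleton. So for finitely many differentiable $F_a$, condition **(U)** holds only when all the $T_a$ coincide.

**Remark 4.9.** Super coercivity cannot simply be omitted from Theorems 4.4 and 4.5. On $X=\mathbb R$ the two bifunctions $\pm(y-x)$ satisfy **(U)** and **(V)**, but (1) gives $S_{\rm opt}=\{-1,1\}$ and $S_{\rm rob}=[-1,1]$.

## 5. Approximate optimistic solutions

We finally estimate what is lost when **(U)** fails. For a nonempty compact set $C\subseteq X^*$ put

$$\rho(C)=\max_{p\in\operatorname{co}C,\ \|d\|=1}\ \min_{c\in C}\big(\|p-c\|-\langle d,p-c\rangle\big).$$

The expression in parentheses is nonnegative, and it vanishes exactly when $c=p-td$ with $t\ge0$. So $\rho(C)=0$ if and only if $C$ is boundary convex. It is also immediate that

$$\rho(C+D)\le\rho(C)\qquad\text{for every nonempty compact convex }D.\tag{9}$$

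Recall that an operator $T$ is *$\alpha$-strongly monotone* if $\langle x^*-y^*,x-y\rangle\ge\alpha\|x-y\|^2$ whenever $x^*\in T(x)$ and $y^*\in T(y)$. To prove sharpness we need to realize certain operators as diagonal subdifferentials. We use the partial conjugate of the Fitzpatrick function, as in [3].

**Lemma 5.1.** *Let $M:X\to X^*$ be $L$-Lipschitz and $\alpha$-strongly monotone, with $\alpha>0$. Then $M=T_G$ for some super coercive $G\in\mathcal F$.*

**Proof.** The function $\varphi(y,x^*)=\sup_x(\langle x^*,x\rangle+\langle Mx,y-x\rangle)$ is jointly convex. With $e=x^*-My$,

$$\varphi(y,x^*)-\langle x^*,y\rangle=\sup_x\big(\langle e,x-y\rangle-\langle Mx-My,x-y\rangle\big)\in\Big[\frac{\|e\|^2}{4L},\frac{\|e\|^2}{4\alpha}\Big].$$

Define $G(x,y)=\inf_{x^*}(\varphi(y,x^*)-\langle x^*,x\rangle)$. It is concave in $x$ and convex in $y$. Minimizing over $e$ with the bounds above gives

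$$\alpha\|x-y\|^2\le-G(x,y)-\langle My,x-y\rangle\le L\|x-y\|^2 .$$

Hence $G\in\mathcal F$, $G$ is super coercive, and $\partial(-G(\cdot,y))(y)=\{My\}$. Lemma 2.1 completes the proof. □

**Theorem 5.2.** *Assume* **(H)** *and let $\bar\rho=\sup_{x\in X}\rho(U(x))\in[0,+\infty]$.*

(i) *Suppose that $\bar\rho<+\infty$. Let $G\in\mathcal F$ (possibly $G=0$) and $\alpha>0$ be such that every $F_a+G$ is super coercive and every $T_a+T_G$ is $\alpha$-strongly monotone. Then, for $(F_a+G)_{a\in A}$ and every $K$,*

$$S_{\rm opt}\subseteq S_{\rm rob}\subseteq S_{\rm opt}^{\bar\rho/(2\alpha)}.$$

(ii) *Let $0\le r<\bar\rho$ and let $K_0$ be nonempty, compact and convex. Then there are $\alpha>0$, a super coercive $G\in\mathcal F$ with $T_G$ $\alpha$-strongly monotone, and a translate $K$ of $K_0$ such that, for $(F_a+G)_{a\in A}$,*

$$S_{\rm rob}\not\subseteq S_{\rm opt}^{r/(2\alpha)}.$$

**Proof.** (i) By (9) we may take $G=0$. Let $y\in W(x^*)$ and $\|d\|=1$. There are $a\in A$ and $c\in T_a(y)$ such that $q=x^*-c$ satisfies $\|q\|-\langle d,q\rangle\le\bar\rho$. Choose $x$ with $x^*\in T_a(x)$, so that $x\in Z(x^*)$. Strong monotonicity gives $\langle q,x-y\rangle\ge\alpha\|x-y\|^2$, that is,

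$$\Big\|x-y-\frac q{2\alpha}\Big\|\le\frac{\|q\|}{2\alpha}.$$

(Localizations of this kind are used for sums of strongly convex functions in [14].) It follows that

$$\langle d,x-y\rangle\ge\frac{\langle d,q\rangle-\|q\|}{2\alpha}\ge-\frac{\bar\rho}{2\alpha}.$$

Since $y$ and $d$ are arbitrary, $\operatorname{co}W(x^*)\subseteq\operatorname{co}Z(x^*)+\frac{\bar\rho}{2\alpha}\mathbb B$. Now apply Proposition 4.2.

(ii) Choose $z\in X$, $p\in\operatorname{co}U(z)$ and a unit vector $d$ with

$$\min_{c\in U(z)}\big(\|p-c\|-\langle d,p-c\rangle\big)>r .$$

Since $U$ is locally bounded and has closed graph, there are $\theta\in(0,1)$, $r'>r$ and $\eta>0$ such that

$$\theta\|p-c\|-\langle d,p-c\rangle\ge r'\qquad(c\in U(x),\ \|x-z\|\le\eta).\tag{10}$$

Let $D=\operatorname{diam}U(z)$ and fix $\alpha>D/\eta$.

The map $J(q)=q-\theta\|q\|d$ differs from the identity by a contraction, so it is a bijection with Lipschitz inverse. For $w=Jq-Jq'$ we have $\|w-(q-q')\|\le\|q-q'\|$, and hence $\langle q-q',w\rangle\ge\frac12\|w\|^2$. Therefore

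$$M(x)=J^{-1}\big(2\alpha(x-z)\big)$$

is Lipschitz and $\alpha$-strongly monotone, with $M(z)=0$. Let $G$ be given by Lemma 5.1, and let $Z'$ and $W'$ be the sets $Z(p)$ and $W(p)$ of the family $(F_a+G)$. Clearly $z\in W'$.

Let $x\in Z'$. Then $M(x)=p-c$ with $c\in T_a(x)$ for some $a$. Taking $c_0\in T_a(z)$, we find

$$\alpha\|x-z\|^2\le\langle p-c,x-z\rangle\le\langle p-c_0,x-z\rangle\le D\|x-z\| .$$

So $\|x-z\|\le\eta$, and (10) gives

$$2\alpha\langle d,x-z\rangle=\langle d,J(p-c)\rangle=\langle d,p-c\rangle-\theta\|p-c\|\le-r'.$$

Let $e$ minimize $\langle d,\cdot\rangle$ over $K_0(p)$ and put $K=K_0+z-e$. Then $z\in K(p)$ and $\langle d,\cdot-z\rangle\ge0$ on $K(p)$. Thus $K(p)$ meets $W'$, while $\operatorname{dist}(K(p),\operatorname{co}Z')\ge r'/(2\alpha)$. By Proposition 4.2, $p\in S_{\rm rob}\setminus S_{\rm opt}^{r/(2\alpha)}$. □

**Example 5.3.** If $C$ lies in a ball with centre $o$ and radius $R$, then $\rho(C)\le R$. Indeed, for a convex combination $p=\sum t_ic_i$ of points of $C$,

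$$\sum t_i\big(\|p-c_i\|-\langle d,p-c_i\rangle\big)=\sum t_i\|p-c_i\|\le\Big(\sum t_i\|p-c_i\|^2\Big)^{1/2}\le\Big(\sum t_i\|o-c_i\|^2\Big)^{1/2}\le R .$$

If $\dim X\ge2$, it follows that $\rho(\{c_1,c_2\})=\frac12\|c_1-c_2\|$; for the lower bound take $p$ at the midpoint and $d$ orthogonal to $c_1-c_2$.

Consider two differentiable super coercive bifunctions in $\mathcal F$ whose diagonal subdifferentials are $\alpha$-strongly monotone and differ everywhere by at most $\Delta$. Theorem 5.2 gives

$$S_{\rm rob}\subseteq S_{\rm opt}^{\Delta/(4\alpha)},$$

and the constant $1/4$ is the best possible in every dimension at least two. For sharpness, apply part (ii) to $F_i(x,y)=\langle c_i,y-x\rangle$ with $\|c_1-c_2\|=\Delta$. Here differentiability is required only on the diagonal, so that $T_1$ and $T_2$ are single-valued; the perturbation from Lemma 5.1 has this property.
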